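# Horizon-free aggregate models for heterogeneous fleets of storage devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many storage units does it take to represent a heterogeneous fleet, if the model must be fixed before costs, demand and network are known? We show that the answer is $\varepsilon^{-2}$ up to logarithmic factors, where $\varepsilon$ is the admissible root-mean-square power error per unit of fleet rating. This number depends neither on the size of the fleet nor on the number $T$ of time slots. It is achieved by random sampling, for devices with time-varying limits, partial availability, conversion losses and self-discharge. No choice of virtual batteries does better by more than logarithmic factors. With a further factor polylogarithmic in $T$, the error is controlled in every slot. For lossless fleets with a flexibility margin, a sample of that size yields an exactly feasible model that retains a fraction $1-\varepsilon$ of the flexibility in every direction.

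## I. Introduction and Motivations

Hierarchical management of storage requires a small description of the aggregate power profiles that a fleet can follow. Angeli, Dong and Strbac [1] showed that, for charging-only devices at a single bus, $T$ inequalities reproduce the minimum generation cost, whatever the number $N$ of devices. They concluded that a fleet can then be handled like one storage unit. Their inequalities, however, are selected using the inflexible demand. In their two-area study the theory no longer applies, and the reduced models can return infeasible schedules.

This leaves a basic question. Is there a model of size linear in $T$ and independent of $N$ that represents the fleet in *every* optimisation problem?

Exact descriptions through generalised polymatroids [2] exclude losses and have exponentially many inequalities. Models built from one or several virtual batteries [3], [4] can guarantee feasibility, but we know of no bound on the number of batteries needed for a given accuracy. Sparsification theorems for sums of norms [5] and of segments [6] give relative errors, but retain at least of order $T/\varepsilon^2$ summands. That many devices would give a model of size quadratic in $T$.

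Practitioners often just scale up a few sampled devices. Guéret [7] found empirically that some dozens of vehicle profiles stabilise a year-long power-sector model. The closest theoretical result is the law of large numbers of Liu et al. [8], which holds at a fixed horizon and gives no rate. The difficulty is that the optimiser sees the sample and has $T$ degrees of freedom with which to exploit it. Horizon-free bounds are known for a different problem, learning inventory policies from sampled demands [9].

We prove that $m$ sampled devices reproduce the entire flexibility set with error $m^{-1/2}$, up to powers of $\log m$, for all $N$ and $T$. We also prove that this rate is optimal. The proof first splits the value function of a device into logarithmically many layers, each depending on local sums of a transformed price. Different devices form these sums on unrelated time scales. A matrix maximal inequality then handles all the scales at once.

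Section II presents the model, and Section III gives the main result. Section IV treats exactly feasible models, Section V lower bounds, and Section VI multi-area systems. Section VII concludes. Proofs are in the Appendix.

## II. A sampled fleet model for optimisation

Let $\mathcal T=\{1,\dots,T\}$. Device $j\in\{1,\dots,N\}$ has rated power $P_j>0$ and a given initial energy $x_0$. It obeys

$$
\begin{aligned}
u_t&=u_t^+-u_t^-,\qquad u_t^\pm\in R_t^\pm,\\
x_t&=\rho_t x_{t-1}+\eta_t^+u_t^+-\eta_t^-u_t^-+e_t\in[\underline x_t,\bar x_t].
\end{aligned}\tag{1}
$$

Here $R_t^\pm\subseteq[0,P_j]$ are closed intervals, $\rho_t\in(0,1]$, $\eta_t^\pm\in[1/\kappa,\kappa]$ and $e_t\in\mathbb R$. Apart from $\kappa\ge1$, all parameters may depend arbitrarily on $j$ and $t$.

This is the usual convex model of batteries, electric vehicles, reservoirs and first-order thermal loads. It does not forbid simultaneous charging and discharging. The *charging fleets* of [1] are the special case in which each device absorbs a prescribed energy within an availability set.

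Let $K_j\ne\emptyset$ be the set of feasible profiles $u$, and put
$$\mathcal D=K_1+\dots+K_N,\qquad P=P_1+\dots+P_N .$$
Draw $m\ge2$ indices $j_1,\dots,j_m$ independently, choosing $j$ with probability $P_j/P$. The aggregate model is

$$
\hat{\mathcal D}=\frac Pm\sum_{i=1}^m\frac{K_{j_i}}{P_{j_i}}.\tag{2}
$$

It consists of $m$ storage units and has $O(mT)$ variables and constraints.

We write $\operatorname{dist}_2$ and $\operatorname{dist}_\infty$ for the Hausdorff distances in the norms $(T^{-1}\sum_t d_t^2)^{1/2}$ and $\max_t|d_t|$. A small distance means that the fleet can nearly follow every profile of the model, and conversely. In terms of the support function $h_K(p)=\max_{u\in K}\langle p,u\rangle$,

$$
\operatorname{dist}_2(\mathcal D,\hat{\mathcal D})=\frac1T\max_{\sum p_t^2\le T}|h_{\mathcal D}(p)-h_{\hat{\mathcal D}}(p)|,\qquad
\operatorname{dist}_\infty(\mathcal D,\hat{\mathcal D})=\max_{\sum|p_t|\le1}|h_{\mathcal D}(p)-h_{\hat{\mathcal D}}(p)|.\tag{3}
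$$

A *standard device* is a set
$$K=\{u:\ l_t\le u_t\le r_t,\ a_t\le x_t\le b_t\},\qquad x_t=\rho_tx_{t-1}+\eta_tu_t,\quad x_0=0,$$
with $0\in K$, $r_t-l_t\le1$, $\rho_t\in(0,1]$ and $\eta_t\in[1/\kappa,\kappa]$. We also require *tight* bounds: $[a_t,b_t]$ is exactly the range of $x_t$ on $K$, and $a_0=b_0=0$.

Any device (1) can be brought to this form. Split slot $t$ into two half-slots with inputs $u_t^+$ and $-u_t^-$, divide by $P_j$, subtract a feasible schedule, and tighten the state bounds. Thus $K_j/P_j$ is obtained from a standard device on $2T$ slots by adding a vector in $[-1,1]^{2T}$ and summing pairs of half-slots. This summation at most doubles either distance.

Throughout, $C$ and $c$ denote positive absolute constants, $(s,e]=\{s+1,\dots,e\}$, and $z(I)=\sum_{t\in I}z_t$.

## III. Aggregate models for general fleets

For an interval $I$, let $\|z\|_I$ be the largest value of $|z(I')|$ over subintervals $I'\subseteq I$. A *layer* is a function of $p\ge0$ of the form
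$$f(p)=\sum_{I\in\mathcal P}\psi_I(z(p)),\qquad z_t(p)=w_t\mathbf 1[p_t>\theta_t].$$
Here $\mathcal P$ is a partition of $\mathcal T$ into intervals, $\theta_t>0$, $0\le w_t\le\theta_t$, and $|\psi_I(z)-\psi_I(z')|\le\|z-z'\|_I$.

A storage device may couple the whole horizon. Nevertheless, the number of layers needed to describe it does not depend on $T$.

**Lemma 1.** *Let $K$ be a standard device. Then $h_K(p)=h_K(p^+)+h_{-K}(p^-)$, where $p^\pm$ are the positive and negative parts of $p$. Moreover, let $n\ge2$ and $R=2\log(\kappa n)$. There are functions $F_y$, $0\le y\le R$, with*
$$\Big|h_K(p)-\int_0^RF_y(p)\,dy\Big|\le \frac Tn\qquad\text{for all }p\in[0,n]^T,$$
*and each $F_y$ is uniformly within $T/n$ of a sum of at most $C\log(\kappa n)$ layers.*

Different devices produce different partitions. The next lemma shows that averaging over unrelated partitions nearly preserves the decay of singular values. Let $\|X\|_*$ be the sum of the singular values of $X$, and $N_\lambda(X)$ the number of them exceeding $\lambda$.

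**Lemma 2.** *Let $X(t)$, $t\in\mathcal T$, be real matrices of equal size. Give each row its own partition of $\mathcal T$ into intervals. Define $Y(t)$ by averaging each row of $X(\cdot)$ over the interval of its partition that contains $t$. Then, for all $\lambda>0$,*
$$\sum_tN_\lambda(Y(t))\le\frac3\lambda\sum_t\|X(t)\|_*.$$

This is a weak-type relative of the noncommutative Stein inequality [10]. It rests on the maximal inequality of Yeadon and Mei [11], [12]. We include an elementary proof.

For functions $f_1,\dots,f_m$ on a set $\Omega$ and independent standard Gaussians $g_i$, put
$$\mathcal G_\Omega(f)=\mathbb E\sup_{p\in\Omega}\sum_ig_if_i(p).$$
This quantity controls the sampling error. For errors in individual slots we need a local estimate, obtained by Maurey's empirical method [13].

**Lemma 3.** *Let $I\subseteq\mathcal T$ be an interval. Let $\Omega$ be a set of vectors $q\in\mathbb R_{\ge0}^I$ with $q(I)\le s$, in which each coordinate takes at most $mT+1$ values. Suppose $f_i(q)=\psi_i(z^i(q))$, where $\psi_i$ is 1-Lipschitz for $\|\cdot\|_I$, $z^i_t(q)$ depends only on $q_t$, and $|z^i_t(q)|\le q_t$. Then $\mathcal G_\Omega(f)\le Cs\sqrt m\log^2(mT)$.*

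**Lemma 4.** *Let $f_1,\dots,f_m$ be layers and let $\Omega$ be finite.*

*(a) If every $p\in\Omega$ lies in $[0,m]^T$ and has $\sum p_t^2\le T$, then $\mathcal G_\Omega(f)\le CT\sqrt m\log^3m$.*

*(b) If $\Omega$ consists of the vectors $p\ge0$ with $\sum p_t\le1$ whose entries are multiples of $1/(mT)$, then $\mathcal G_\Omega(f)\le C\sqrt m\log^3(mT)$.*

Combining Lemmas 1 and 4 gives the main result.

**Theorem 1.** *For every fleet of devices (1) and every $\delta\in(0,1)$, each of the following bounds holds for the model (2) with probability at least $1-\delta$:*
$$
\operatorname{dist}_2(\mathcal D,\hat{\mathcal D})\le P\,\frac{C\log^5(\kappa m)+\sqrt{2\log(1/\delta)}}{\sqrt m},
$$
$$
\operatorname{dist}_\infty(\mathcal D,\hat{\mathcal D})\le P\,\frac{C\log^5(\kappa mT)+\sqrt{2\log(1/\delta)}}{\sqrt m}.
$$
*In particular, for $\varepsilon\le1/2$, every fleet over every horizon is within root-mean-square distance $\varepsilon P$ of $O(\varepsilon^{-2}\log^{10}(\kappa/\varepsilon))$ of its own members, suitably scaled.*

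Neither convexity nor polymatroid structure is enough for this conclusion. Index $T=2^N$ slots by $x\in\{0,1\}^N$, and let $x^{(j)}$ be $x$ with bit $j$ flipped. Consider the unit-rated matroid base polytopes
$$K_j=\{u\ge0:\ u_x+u_{x^{(j)}}=1\text{ for all }x\}.$$
For a set $S$ of at most $N/2$ devices, take $p_x=(-1)^{\sum_{j\notin S}x_j}$. Then $h_{K_j}(p)$ is $0$ for $j\in S$ and $T/2$ otherwise. By (3), every reweighting of $S$ has error at least $P/4$.

## IV. Exactly feasible models for lossless fleets

Suppose now that $\rho_t=\eta_t^\pm=1$ and that every device has a prescribed final energy. Let $E_j=\max_t(\bar x_t-\underline x_t)$ be the capacity of device $j$, and assume $E=\sum_jE_j>0$. Define the reference battery
$$\mathcal B=\{u:\ |u_t|\le P\text{ and }|u((0,t])|\le E\text{ for all }t,\ \ u(\mathcal T)=0\}.$$

Fix baseline schedules $u^0_j\in K_j$ with sum $d^0$. Put $\omega_j=2P_j+PE_j/E$, and draw each index with probabilities $\omega_j/(3P)$. The model is

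$$
\hat{\mathcal D}=d^0+\frac{3P}m\sum_{i=1}^m\frac{K_{j_i}-u^0_{j_i}}{\omega_{j_i}}.\tag{4}
$$

The next theorem says that the aggregation error does not accumulate in energy. A single small battery absorbs it over the whole horizon.

**Theorem 2.** *Let $\varepsilon=C\big(\log^3(mT)+\sqrt{\log(1/\delta)}\big)/\sqrt m$. With probability at least $1-\delta$, the model (4) satisfies*
$$\hat{\mathcal D}\subseteq\mathcal D+\varepsilon\mathcal B,\qquad\mathcal D\subseteq\hat{\mathcal D}+\varepsilon\mathcal B.$$
*If in addition $d^0+\beta\mathcal B\subseteq\mathcal D$ with $\beta\ge2\varepsilon$, then on the same event*
$$d^0+(1-2\varepsilon/\beta)(\mathcal D-d^0)\ \subseteq\ d^0+\frac{\hat{\mathcal D}-d^0}{1+\varepsilon/\beta}\ \subseteq\ \mathcal D.$$

The margin condition concerns only the aggregate. It holds, for example, if the fleet includes identical stationary batteries of total power $\beta P$ and total capacity $2\beta E$ that are idle and half full in the baseline. For fixed $\beta$ and fixed relative accuracy, a number of devices polylogarithmic in $T$ then gives a model all of whose profiles can be delivered exactly.

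## V. Limits to aggregation

One might hope to improve on sampling by fitting virtual batteries, or by using another kind of model. At most logarithmic factors can be gained, even for the fleets of [1].

**Theorem 3.** *Consider charging fleets with $P=1$.*

*(a) Let $\varepsilon\le c$ and let $T\ge\varepsilon^{-4}$ be even. Suppose a collection of sets contains, for every such fleet, a set within $\operatorname{dist}_2$-distance $\varepsilon$ of $\mathcal D$. Then it has at least $\exp(cT/\varepsilon^2)$ members. Hence any kind of aggregate model needs $cT/\varepsilon^2$ bits in the worst case.*

*(b) For all $m\ge2$ and $\kappa\ge1$, there are a horizon and a charging fleet with*
$$\operatorname{dist}_2(\mathcal D,\mathcal D')\ge\frac c{\sqrt{m\log(\kappa m)}}$$
*for every sum $\mathcal D'$ of $m$ devices (1), each rated at most $1$.*

By Theorems 1 and 3, for fixed $\kappa$, the worst-case number of storage units needed for accuracy $\varepsilon$ is $\varepsilon^{-2+o(1)}$.

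## VI. Multi-area system

Consider fleets at several buses, with total rating $P$. Let $J(d)$ be the optimal cost of the rest of the system when the fleets absorb the profiles $d$. It may include line limits, ramping and binary commitment decisions. Assume that imbalances of either sign can be settled at each bus at a price of at most $V$. Then $J$ is $V$-Lipschitz for the $\ell_1$ norm.

Replace each fleet by a model whose root-mean-square error is at most $\varepsilon$ times its rating. Let $\hat d$ minimise $J$ over the models, and let each aggregator deliver the feasible profile nearest to its part of $\hat d$. The resulting profiles $\tilde d$ satisfy
$$J(\tilde d)\le J(\hat d)+\varepsilon VPT\le J^*+2\varepsilon VPT,$$
where $J^*$ is the true optimum. The second inequality holds because the true optimiser is close to profiles of the models.

The same samples therefore serve all demands, costs and line capacities simultaneously. With priced imbalances, this covers the partially congested regime left without a guarantee in [1]. For fleets meeting the conditions of Theorem 2, the inner models produce no imbalance at all.

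## VII. Conclusion

Any storage fleet can be treated as a number of storage units that depends only on the required accuracy and, logarithmically, on the range of efficiencies. Random sampling attains the optimal number up to logarithmic factors.

The constants and logarithmic powers have not been optimised, so the results give scaling laws rather than practical sample sizes. Disaggregation is offline, as in [1]. For lossy fleets the guarantee is additive, and exact feasibility is proved only under the conditions of Section IV.

## Appendix: Technical Proofs

We use the inequalities of Hoeffding and McDiarmid and four standard facts; see [14], and [15, Thm. 2.2.3] for (F2).

- **(F1) Symmetrisation.** If $f_i$ are i.i.d. bounded random functions on $\Omega$ vanishing at a fixed point, then $\mathbb E\sup_\Omega|m^{-1}\sum_if_i-\mathbb Ef_1|\le Cm^{-1}\mathbb E\,\mathcal G_\Omega(f)$.
- **(F2) Sudakov–Fernique.** If Gaussian vectors $Z,Z'$ have equal means and $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Z'_a-Z'_b)^2$ for all $a,b$, then $\mathbb E\max Z_a\le\mathbb E\max Z'_a$.
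- **(F3) Dudley's bound.** If $V\subset\mathbb R^m$ has Euclidean covering numbers $\mathcal N(x)$, then for $0<x_0\le\Delta$ with $\Delta\ge\operatorname{diam}V$, we have $\mathbb E\sup_{v\in V}\langle g,v\rangle\le C\big(x_0\sqrt m+\int_{x_0}^{\Delta}\sqrt{\log\mathcal N(x)}\,dx\big)$.
- **(F4) Concentration.** An $L$-Lipschitz function of $g$ exceeds its mean by more than $Lx$ with probability at most $e^{-x^2/2}$.

Note also that $\mathcal G_\Omega$ is subadditive. Changing each $f_i$ uniformly by at most $\alpha$ changes it by at most $m\alpha$.

### A. Proof of Lemma 1

*Step 1: level sets.* This step is the Lovász extension formula [16] after a diagonal rescaling; compare [2]. Put $\Gamma_t=(\rho_1\cdots\rho_t)^{-1}$ and $\gamma_t=\eta_t\Gamma_t$, so that $\Gamma_tx_t=\sum_{s\le t}\gamma_su_s$. Let $H(q)=h_K((\gamma_tq_t)_t)$. Linear programming duality gives $H(q)=\min_\lambda\Phi(q,\lambda)$, where $\lambda_{T+1}=0$ and

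$$
\begin{aligned}
\Phi(q,\lambda)={}&\sum_t\gamma_t\big[r_t(q_t-\lambda_t)^++|l_t|(\lambda_t-q_t)^+\big]\\
&+\sum_t\Gamma_t\big[b_t(\lambda_t-\lambda_{t+1})^++|a_t|(\lambda_{t+1}-\lambda_t)^+\big].
\end{aligned}\tag{5}
$$

Term by term,
$$\Phi(q,\lambda)=\int_0^\infty\big[\Phi(\mathbf 1_{q>\mu},\mathbf 1_{\lambda>\mu})+\Phi(-\mathbf 1_{q<-\mu},-\mathbf 1_{\lambda<-\mu})\big]d\mu .$$
Taking an optimal $\lambda$ gives "$\ge$" in

$$
H(q)=\int_0^\infty\big[H(\mathbf 1_{q>\mu})+H(-\mathbf 1_{q<-\mu})\big]d\mu,\tag{6}
$$

and sublinearity gives "$\le$". This proves the first assertion. Since $\Phi\ge0$, the same identity shows that for $q=\mathbf 1_W$ some indicator $\lambda=\mathbf 1_S$ is optimal.

Fix $\mu>0$ and set
$$\theta_t=\mu\gamma_t,\quad A_t=\mu\Gamma_ta_t,\quad B_t=\mu\Gamma_tb_t,\quad v_t=\theta_tl_t+\theta_t(r_t-l_t)\mathbf 1_W(t).$$
Call $v((s,e])+A_s-B_e$ the *gain* of $(s,e]$. Let $U_I(v)$ be the largest total gain of a possibly empty family of disjoint subintervals of $I$. Merging adjacent intervals cannot reduce the gain, so evaluating (5) at $\lambda=\mathbf 1_S$ yields

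$$
\mu H(\mathbf 1_W)=\sum_{t\in W}\theta_tr_t-U_{\mathcal T}(v).\tag{7}
$$

*Step 2: splitting an interval.* For $I=(s,e]$ and $s\le\sigma\le e$, let $\Delta=U_I-U_{(s,\sigma]}-U_{(\sigma,e]}$. We claim that

$$
0\le\Delta\le B_\sigma-A_\sigma,\qquad|\Delta(v)-\Delta(v')|\le2\|v-v'\|_I.\tag{8}
$$

The first part holds because cutting an interval at $\sigma$ loses exactly $B_\sigma-A_\sigma$. For the second, define
$$O_t=\max_{s\le k\le t}\big[U_{(s,k]}+A_k+v((k,t])\big],\qquad O'=\max_{\sigma\le k\le e}\big[v((\sigma,k])-B_k+U_{(k,e]}\big].$$
Distinguishing whether an interval crosses $\sigma$ gives $\Delta=(\xi_\sigma+\zeta)^+$, where $\xi_t=O_t-U_{(s,t]}$ and $\zeta=O'-U_{(\sigma,e]}$. The recursions
$$U_{(s,t]}=\max\{U_{(s,t-1]},\,O_{t-1}+v_t-B_t\},\qquad O_t=\max\{O_{t-1}+v_t,\,U_{(s,t]}+A_t\}$$
show that $\xi_s=A_s$ and that $\xi_t$ is the projection of $\xi_{t-1}+v_t$ onto $[A_t,B_t]$. This is the two-sided Skorokhod map.

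For two inputs $v,v'$ we therefore have $\xi_t-\xi'_t=\nu_t(\xi_{t-1}-\xi'_{t-1}+v_t-v'_t)$ with $\nu_t\in[0,1]$. Thus $\xi_\sigma-\xi'_\sigma$ is a sum of the $v_t-v_t'$ with nondecreasing weights in $[0,1]$. Summation by parts bounds it in absolute value by $\|v-v'\|_I$. Reversing time and replacing $(A,B)$ by $(-B,-A)$ gives the same bound for $\zeta$, which proves (8).

Steps 1 and 2 used neither tightness nor the bound $r_t-l_t\le1$.

*Step 3: removing self-discharge.* Let $p\in[0,n]^T$. By (6), $h_K(p)=\int_0^\infty H(\mathbf 1_{p>\mu\gamma})\,d\mu$. Write $\mu=e^y$ and
$$J_y=\{t:\ (\kappa n)^{-1}\le\mu\Gamma_t<\kappa n\}.$$
This is an interval because $\Gamma_t$ is nondecreasing.

Slots with $\mu\Gamma_t\ge\kappa n$ never satisfy $p_t>\theta_t$. A slot has $\mu\Gamma_t<(\kappa n)^{-1}$ only if $\mu<1/(n\gamma_t)$, and deleting it from the level set changes $H$ by at most $\gamma_t$. Hence $h_K(p)$ is within $T/n$ of $\int_{\mathbb R}G_y(p)\,dy$, where
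$$G_y(p)=\mu H(\mathbf 1_W),\qquad W=\{t\in J_y:\ p_t>\theta_t\}.$$

Put $F_y=\sum_{k\in\mathbb Z}G_{y+kR}$. The intervals $J_{y+kR}$ partition $\mathcal T$, so layers on them can be concatenated. It remains to approximate $G_y$ within $|J|/n$ by $C\log(\kappa n)$ layers on $J=J_y$.

*Step 4: cells.* On $J$ we have $\theta_t\le\Lambda:=\kappa^2n$. Tightness gives
$$A_t\ge A_{t-1}+\theta_tl_t,\qquad B_t\ge B_{t-1}+\theta_tl_t.$$
These inequalities have two consequences. First, deleting an end slot that is not in $W$ does not decrease the gain of an interval, so $U_{\mathcal T}=U_J$ in (7). Second, the gain of $(s,e]\subseteq J$ is at most $\Lambda(e-s)-(B_e-A_e)$.

Write $J=(t_0,t_*]$. Let $t_k$ be the first $e\in J$ after $t_{k-1}$ with $B_e-A_e<\Lambda(e-t_{k-1})$, or $t_*$ if there is none. Inside a cell $Q=(t_{k-1},t_k]$, only intervals ending at $t_k$ can have positive gain. So $U_Q$ is the maximum of $0$ and gains of single intervals, and is 1-Lipschitz for $\|\cdot\|_Q$.

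The widths $B_{t_k}-A_{t_k}$ at interior breakpoints sum to at most $\Lambda|J|$. Let $L=\lceil\log_2(\Lambda n)\rceil$. For some residue class of $k$ modulo $2^L$, these widths sum to at most $|J|/n$. By (8), cutting $J$ at those breakpoints changes $U_J$ by at most $|J|/n$.

Each remaining piece has at most $2^L$ cells. Bisect it recursively by number of cells. This expresses its $U$ as the sum of the cell terms $U_Q$ and at most $L$ generations of terms $\Delta$.

Within one generation the intervals are disjoint. Also, $v$ is a fixed vector plus $z(p)$, with $w_t=\theta_t(r_t-l_t)\le\theta_t$. By (8), each generation is a sum of two layers. The cell terms form one more layer, and so does the first sum in (7). The total is at most $2L+2$. ∎

### B. Proof of Lemma 2

By the singular value decomposition, $X(t)=G(t)S_t^{1/2}$ with $S_t\succeq0$ and $\|G(t)\|_F^2=\operatorname{tr}S_t=\|X(t)\|_*$. Define a matrix-valued store by
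$$M_0=0,\qquad M_t=(M_{t-1}+S_t-\lambda\,\mathrm{Id})_+,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Taking the trace on the range of $M_t$ gives
$$\operatorname{tr}M_t\le\operatorname{tr}M_{t-1}+\operatorname{tr}S_t-\lambda\operatorname{rank}M_t.$$
Thus $\sum_t\operatorname{rank}M_t\le a/\lambda$, where $a=\sum_t\|X(t)\|_*$. By induction, $M_t\succeq\sum_{s\in(t',t]}(S_s-\lambda\,\mathrm{Id})$ for all $t'\le t$.

Define $M'_t$ in the same way backwards in time, with $M'_{T+1}=0$. Let $\Pi_t$ be the orthogonal projection onto $V_t=\ker M_t\cap\ker M'_{t+1}$. Then $\sum_t\operatorname{codim}V_t\le2a/\lambda$. For every unit vector $\xi\in V_t$ and every interval $I\ni t$,
$$\sum_{s\in I}\xi^\top S_s\xi\le\lambda|I|.$$

If row $k$ is averaged over $I\ni t$, Cauchy–Schwarz now gives
$$|Y_k(t)\xi|^2=\frac1{|I|^2}\Big|\sum_{s\in I}G_k(s)S_s^{1/2}\xi\Big|^2\le\frac\lambda{|I|}\sum_{s\in I}|G_k(s)|^2 .$$
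Maximising over $\xi$ and summing over $k$ and $t$ yields $\sum_t\|Y(t)\Pi_t\|_F^2\le\lambda a$.

Finally, $Y(t)-Y(t)\Pi_t$ has rank at most $\operatorname{codim}V_t$. Hence
$$N_\lambda(Y(t))\le\operatorname{codim}V_t+\lambda^{-2}\|Y(t)\Pi_t\|_F^2.$$
Summing over $t$ proves the lemma. ∎

### C. Proof of Lemma 3

Assume $s>0$, and fix $q\in\Omega$ and $\alpha\in(0,1]$. Make $k$ independent draws. Each returns the pair $(t,q_t)$ with probability $q_t/s$, and is void with the remaining probability.

For $I'\subseteq I$, the average of $s\mathbf 1[t\in I']z^i_t/q_t$ over the draws is an unbiased estimate of $z^i(I')$, with terms in $[-s,s]$. Take $k=\lceil C\alpha^{-2}\log(mT)\rceil$. By Hoeffding's inequality and a union bound, some record of draws makes all these estimates, of which there are at most $mT^2$, accurate to $\alpha s$.

There are at most $(T(mT+1)+1)^k$ records. If $q$ and $q'$ share an accurate record, then $(f_i(q))_i$ and $(f_i(q'))_i$ are within Euclidean distance $2\alpha s\sqrt m$. The set of these vectors therefore satisfies
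$$\log\mathcal N(2\alpha s\sqrt m)\le C\alpha^{-2}\log^2(mT).$$
Apply (F3) with $x_0=2s$ and $\Delta=2s\sqrt m$. ∎

### D. Proof of Lemma 4

**Part (a).** Let $D\in[m^2,2m^2)$ be a power of two and $\ell=1+\log_2D$. There are vectors $\alpha_0,\dots,\alpha_D$ and $\beta_1,\dots,\beta_D$ in $\mathbb R^{2D}$, of norm at most $\sqrt\ell$, with
$$\langle\alpha_k,\beta_{k'}\rangle=\mathbf 1[k'\le k].$$
Indeed, index coordinates by dyadic subintervals of $\{1,\dots,D\}$. Let $\beta_{k'}$ indicate those containing $k'$, and let $\alpha_k$ indicate the dyadic decomposition of $\{1,\dots,k\}$.

*Step 1: Euclidean features.* Split each interval $I$ of each layer into $\min\{|I|,D\}$ consecutive blocks of length at most $\lceil|I|/D\rceil$. Replace $z$ by its block averages $\bar z$. Nothing changes if $|I|\le D$. Otherwise, $0\le z_t\le p_t\le m$ gives $\|z-\bar z\|_I\le4m|I|/D$. So $\mathcal G_\Omega$ changes by at most $4T$.

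If $t$ lies in block $k$ of the interval $I$ of layer $i$, put
$$\varphi_{i,t}(p)=\frac{\psi_{i,I}(\bar z^i(p))}{|I|},\qquad X_{i,t}(p)=z^i_t(p)\beta_k,\qquad Y_{i,t}=\frac1{|I|}\sum_{s\in I}X_{i,s}.$$
The modified layer is $\sum_t\varphi_{i,t}$. The sum of $z^i$ over the first $k$ blocks is $|I|\langle\alpha_k,Y_{i,t}\rangle$, and the partial sums of $\bar z^i$ interpolate these values linearly. Hence

$$
|\varphi_{i,t}(p)-\varphi_{i,t}(p')|\le2\sqrt\ell\,|Y_{i,t}(p)-Y_{i,t}(p')|.\tag{9}
$$

*Step 2: comparison.* Let $p^*=p^*(g)$ maximise $\sum_{i,t}g_i\varphi_{i,t}$ over $\Omega$, and let $\pi$ be its law. Stack the $X_{i,t}(p)$ over $i$ into a vector $X_t(p)$. Let $X(t)$ be the matrix with columns $\sqrt{\pi(p)}X_t(p)$, $p\in\Omega$. Define $Y_t(p)$ and $Y(t)$ likewise. These matrices are deterministic and are related as in Lemma 2.

Fix $t$ and $\nu>0$, and put
$$S=(Y(t)Y(t)^\top)^{1/2}+\nu\,\mathrm{Id},\qquad Q(p)=\tfrac12Y_t(p)^\top S^{-1}Y_t(p).$$
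By (9) and (F2), with $g'$ a standard Gaussian vector,
$$\mathbb E\max_p\Big[\frac{\sum_ig_i\varphi_{i,t}(p)}{2\sqrt\ell}-Q(p)\Big]\le\mathbb E\max_p\big[\langle g',Y_t(p)\rangle-Q(p)\big]\le\tfrac12\operatorname{tr}S .$$
Moreover, $\mathbb EQ(p^*)=\frac12\operatorname{tr}(S^{-1}Y(t)Y(t)^\top)\le\frac12\operatorname{tr}S$. Letting $\nu\to0$ gives

$$
\mathbb E\sum_ig_i\varphi_{i,t}(p^*)\le2\sqrt\ell\,\|Y(t)\|_*.\tag{10}
$$

*Step 3: a single slot.* Fix $t$ and number the layers so that their thresholds $\theta_i$ at $t$ are nondecreasing. Let $k(p)$ count the thresholds strictly below $p_t$. In $\mathbb R^{2D}\otimes L^2(0,\infty)$,
$$z^i_t(p)=\Big\langle\frac{w_i}{\theta_i^2}\,\beta_i\otimes\mathbf 1_{[0,\theta_i^2]},\ \alpha_{k(p)}\otimes\mathbf 1_{[0,p_t^2]}\Big\rangle .$$
The two factors have norms at most $\sqrt\ell$ and $\sqrt\ell\,p_t$. Including the factor $\beta_k$ in the definition of $X_{i,t}$, this writes $X(t)$ as a product of two operators. Their Hilbert–Schmidt norms are at most $\ell\sqrt m$ and $(\ell\,\mathbb E(p_t^*)^2)^{1/2}$. Therefore
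$$\sum_t\|X(t)\|_*\le\ell^{3/2}\sqrt m\sum_t(\mathbb E(p_t^*)^2)^{1/2}\le\ell^{3/2}T\sqrt m .$$

*Step 4: summation.* The matrix $Y(t)$ has $2Dm$ rows, and its singular values are at most $m\sqrt{m\ell}$. In $\|Y(t)\|_*=\int_0^\infty N_\lambda(Y(t))\,d\lambda$, bound the integrand by $2Dm$ for $\lambda<1/(2Dm)$, and use Lemma 2 for larger $\lambda$. This gives
$$\sum_t\|Y(t)\|_*\le T+C\ell^{3/2}T\sqrt m\log m.$$
Summing (10) over $t$ proves (a).

**Part (b).** Subtract constants so that every $\psi_I(0)=0$. For each $k=0,\dots,\lceil\log_2T\rceil$, consider the windows $Q=(a2^k,(a+2)2^k]\cap\mathcal T$, $a=0,1,\dots$. Assign each interval of length in $(2^{k-1},2^k]$ to the window for which its first slot lies in $(a2^k,(a+1)2^k]$. Each layer assigns at most two intervals to a window. Let $Z_Q(p)$ be their total contribution to $\sum_ig_if_i(p)$.

For each power of two $s\in[1/(2T),1]$, put
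$$\Theta_{k,Q,s}=\max\{Z_Q(p)/s:\ p\in\Omega,\ p(Q)\le s\}\ge0.$$
By Lemma 3 its mean is at most $C\sqrt m\log^2(mT)$, and it is $2\sqrt m$-Lipschitz in $g$. There are at most $CT\log^2(2T)$ such variables. By (F4), their maximum $\Theta$ also has mean at most $C\sqrt m\log^2(mT)$.

Given $p$ and $Q$, some admissible $s$ lies between $p(Q)$ and $2p(Q)+1/T$. For fixed $k$, each slot lies in at most two windows, so $\sum_QZ_Q(p)\le5\Theta$. Summing over $k$ proves (b). ∎

### E. Proof of Theorem 1

By Section II, after doubling $T$, we may assume that each normalised device is $y+K$, with $K$ standard and $|y_t|\le1$. The support function of $\hat{\mathcal D}/P$ is an average of $m$ i.i.d. functions with mean $h_{\mathcal D}/P$. By (3) and (F1), it suffices to bound $\mathcal G$ for $m$ arbitrary devices over the two price balls. By continuity, finite subsets of the balls suffice.

By Lemma 1, the functions in question are
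$$\langle p,y_i\rangle+h_{K_i}(p^+)+h_{-K_i}(p^-).$$
The linear parts contribute at most $T\sqrt m$ on the first ball and $C\sqrt{m\log(2T)}$ on the second. Since $-K_i$ is also standard, it remains to treat $h_{K_i}(p)$ for $p\ge0$. These functions are 1-Lipschitz for $\ell_1$.

If $\sum p_t^2\le T$, truncating $p$ at $m$ changes each function by at most $T/m$. Lemma 1 with $n=m$ and Lemma 4(a) give
$$\mathcal G\le2T+R\big(T+C\log(\kappa m)\,T\sqrt m\log^3m\big)\le CT\sqrt m\log^5(\kappa m).$$

If $\sum p_t\le1$, rounding down to multiples of $1/(mT)$ changes each function by at most $1/m$. Lemma 1 with $n=mT$ and Lemma 4(b) give $\mathcal G\le C\sqrt m\log^5(\kappa mT)$.

This bounds the expected distances. Changing one sampled index changes either distance by at most $2P/m$, so McDiarmid's inequality completes the proof. ∎

### F. Proof of Theorem 2

Let $\tau=E/P$. Each set $(K_j-u^0_j)/\omega_j$ is a standard device on $T$ slots with $\rho_t=\eta_t=1$, $b_t-a_t\le\tau$ and $a_T=b_T=0$. It contains $0$ and is contained in $\mathcal B/P$.

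All these profiles sum to zero, so their support functions are unchanged by adding a constant to $p$. By (6), it suffices to compare them at $p=\mathbf 1_W$. By (5),

$$
b(W):=h_{\mathcal B/P}(\mathbf 1_W)=\min_S\big[\,|W\triangle S|+\tau k(S)\big],\tag{11}
$$

where $k(S)$ counts the adjacent pairs of slots with exactly one member in $S$.

Let $h_i$ be the support function of the $i$th sampled normalised device. The ratios $h_i(\mathbf 1_W)/b(W)$ lie in $[0,1]$, with $0/0=0$. By (F1) and McDiarmid's inequality, the first two inclusions follow from

$$
\mathbb E\max_W\sum_ig_i\frac{h_i(\mathbf 1_W)}{b(W)}\le C\sqrt m\log^3(mT).\tag{12}
$$

*Decomposition.* Let $h_{i,I}(W)$ be the maximum of $u(W)$ over profiles of device $i$ supported in $I$. It vanishes when $|I|=1$. Bisect $\mathcal T$ recursively. If $I$ is split at $\sigma$ into $I'$ and $I''$, put $\chi_{i,I}=h_{i,I}-h_{i,I'}-h_{i,I''}$. Then $h_i(\mathbf 1_W)=\sum_I\chi_{i,I}(W)$.

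Apply (7) on the horizon $I$, with $\mu=1$ and $A=B=0$ at both ends. Together with (8), this gives $\chi_{i,I}=U^\circ_I-U_I$, where $U^\circ$ has in addition $A_\sigma=B_\sigma=0$. This change raises the gain of any family by an amount in $[0,\tau]$. Also, $\chi_{i,I}\le h_{i,I}$, and profiles supported in $I$ satisfy $u(W\cap I)=-u(I\setminus W)$. Hence

$$
0\le\chi_{i,I}(W)\le\min\{\tau,\ |W\cap I|,\ |I\setminus W|\}.\tag{13}
$$

Split both $U_I^\circ$ and $U_I$ at $\sigma-1$ and $\sigma+1$. The outer pieces cancel. In each case two splitting terms and a two-slot term remain, all 2-Lipschitz. So $\chi_{i,I}$ is 12-Lipschitz in $v$ for $\|\cdot\|_I$.

*Local bounds.* Fix $I$, a set $S\subseteq I$ with $k$ switches inside $I$, and an integer $0\le s\le|I|$. If $s+\tau k=0$, then (13) gives $\chi_{i,I}(W)=0$ whenever $W\cap I=S$. Otherwise define
$$\Theta_{I,S,s}=\frac1{s+\tau k}\max\Big\{\sum_ig_i\chi_{i,I}(W):\ |(W\cap I)\triangle S|=s\Big\}.$$

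With $q=\mathbf 1_{(W\cap I)\triangle S}$, the vector $v$ is a fixed vector plus entries $\pm(r_t-l_t)q_t$. So Lemma 3 gives $\mathbb E\Theta_{I,S,s}\le C\sqrt m\log^2(mT)$. By (13), $\Theta_{I,S,s}$ is Lipschitz in $g$ with constant $\sqrt m/\max\{k,1\}$.

There are at most $4T^{k+2}$ triples for each $k$. Let $\Theta$ be the maximum of zero and all these variables. By (F4),
$$\Pr\big[\Theta>C\sqrt m\log^2(mT)+x\sqrt m\big]\le\sum_{k\ge0}4T^{k+2}e^{-x^2\max\{k,1\}^2/2}.$$
Integrating this bound gives $\mathbb E\Theta\le C\sqrt m\log^2(mT)$.

*Summation.* Given $W$, choose $S$ optimal in (11) and use $S\cap I$ on each interval $I$. Over one generation of the bisection, the quantities $s+\tau k$ sum to at most $b(W)$. Hence
$$\sum_ig_ih_i(\mathbf 1_W)\le\lceil\log_2T\rceil\,\Theta\, b(W),$$
which proves (12).

Finally, the margin condition gives $h_{\mathcal B}\le h_{\mathcal D-d^0}/\beta$. Therefore
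$$(1-\varepsilon/\beta)h_{\mathcal D-d^0}\le h_{\hat{\mathcal D}-d^0}\le(1+\varepsilon/\beta)h_{\mathcal D-d^0}.$$
Dividing by $1+\varepsilon/\beta$ gives the last assertion. ∎

### G. Proof of Theorem 3

**Part (a).** Let $M$ be the largest power of two not exceeding $(64\varepsilon)^{-2}$, and let $n=T/2\ge M^2$. Taking $c$ small makes $M$ as large as needed. Index the slots by $\{1,\dots,n\}\times\{\pm1\}$, and write $\|\cdot\|_1$ for the sum of absolute entries.

A matrix $S\in\{\pm1\}^{M\times n}$ defines a charging fleet $\mathcal D_S$. Device $j$ has rating $1/M$, is available in the slots $(t,S_{jt})$, and needs energy $n/(2M)$. For $z\in\{\pm1\}^n$, let $W_z=\{(t,z_t):t\le n\}$. The most that device $j$ can absorb in $W_z$ is $\min\{n,n+(Sz)_j\}/(2M)$. So
$$h_{\mathcal D_S}(\mathbf 1_{W_z})+h_{\mathcal D_S}(\mathbf 1_{W_{-z}})=n-\frac{\|Sz\|_1}{2M}.$$
By (3), $\operatorname{dist}_2(\mathcal D_S,\mathcal D_{S'})\le2\varepsilon$ implies

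$$
\|S'z\|_1\ge\|Sz\|_1-16\varepsilon nM\ge\|Sz\|_1-n\sqrt M/4\qquad\text{for all }z.\tag{14}
$$

Call $S$ *good* if some $Z\in\{\pm1\}^{n\times M}$ has $\|Z\|_{\rm op}^2\le3n$ and $\|SZ\|_1\ge nM^{3/2}/2$. We show that at least half of all matrices are good. Take $S$ uniformly at random, let $H$ be a Hadamard matrix of order $M$, and put $Z=\operatorname{sign}(S^\top H)$, breaking ties by independent fair coins.

First, $\|SZ\|_1\ge\langle H,SZ\rangle=\|S^\top H\|_1$. This is a sum of $n$ independent terms in $[0,M^{3/2}]$. Each has mean at least $M^{3/2}/\sqrt3$ by Khintchine's inequality. By Hoeffding's inequality, the second condition holds with probability at least $3/4$.

Next, two entries in a row of $S^\top H$ have the form $U+V$ and $U-V$, with $U,V$ i.i.d. Their signs are uncorrelated, since $\mathbb E\operatorname{sign}(U^2-V^2)=0$. The rows of $Z$ are independent, so
$$\mathbb E\|Z^\top Z-n\,\mathrm{Id}\|_F^2\le nM^2\le n^2.$$
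By Markov's inequality, the first condition holds with probability at least $3/4$.

Now fix a good $S$ and its matrix $Z$. By (14), every $S'$ whose fleet is within $2\varepsilon$ of $\mathcal D_S$ satisfies
$$\max_{\Sigma\in\{\pm1\}^{M\times M}}\langle S',\Sigma Z^\top\rangle=\|S'Z\|_1\ge nM^{3/2}/4.$$
Since $\|\Sigma Z^\top\|_F^2\le3nM^2$, Hoeffding's inequality bounds the fraction of such $S'$ by $2^{M^2}e^{-nM/96}\le e^{-nM/200}$. Covering all good matrices therefore takes at least $\frac12e^{nM/200}\ge e^{cT/\varepsilon^2}$ sets.

**Part (b).** Represent each virtual device as in Section II, with nominal rating $1$. It has $O(T)$ parameters, each bounded by $2\kappa T$. We claim that two devices whose parameters differ by at most $\nu$ are within distance $C\kappa^2T^2\nu$.

Take a schedule of the first standard device, and construct one for the second slot by slot. Project the input onto $[l'_t,r'_t]$, apply the dynamics, and project the resulting state onto $[a'_t,b'_t]$. By tightness, the interval of states reachable in that step meets $[a_t',b_t']$, so it contains the projected state. The state error grows by at most $C\kappa T\nu$ per step. Dividing by $\eta'_t\ge1/\kappa$ bounds the input error and proves the claim.

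Consequently, the sums of $m$ devices admit an $\varepsilon$-net of size at most $(C\kappa mT/\varepsilon)^{CmT}$. Take $T=2\lceil\varepsilon^{-4}\rceil$. If every charging fleet were within $\varepsilon$ of such a sum, part (a) at accuracy $2\varepsilon$ would give
$$\varepsilon^{-2}\le Cm\log(\kappa m/\varepsilon).$$
This fails for $\varepsilon=c/\sqrt{m\log(\kappa m)}$ when $c$ is small enough. ∎
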